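# Combining Institutional Objectives over Stable Matchings: Optimal Approximation Unless NP Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Csáji and Sun showed that the sum, or the maximum, of arbitrary institutional objectives can be minimized over stable matchings in polynomial time. We determine how far this extends when several objectives must be balanced against each other. All our lower bounds assume that NP is not contained in $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.

Fix a number $k$ of bounded objectives and a continuous function $F$ that combines their averages over the institutions. We show that the approximation threshold for minimizing $F$, measured in additive error, is exactly the largest amount by which $F$ can drop when a polygonal path is replaced by its convex hull. In particular, an additive approximation scheme exists if and only if every connected component of every set $\{F>\tau\}$ is convex.

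The lower bounds apply to the diversity and sibling objectives of Csáji and Sun. For $k$ disjoint categories, $k$ is the best approximation ratio for the largest total violation of a category. The difference between the total violations of two categories admits an additive approximation scheme, while the spread among three does not. Finally, even with a single objective, one symmetric norm of the institutions' costs admits no constant-factor approximation.

## 1 Introduction

A clearinghouse that insists on stability may still have exponentially many matchings to choose from. Csáji and Sun [7] showed how to use this freedom. Each institution may assign an arbitrary, efficiently computable cost to the set of students it receives, and a stable matching of least total cost can still be found in polynomial time. The same holds for the maximum cost. Their examples are violations of diversity bounds and the separation of siblings.

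A planner usually cares about more than one such objective. The experiments in [7] report diversity, family cohesion and student welfare side by side. Diversity itself has one total for each category, and a matching of small overall violation may place all of it on one category. The framework of [7] handles any weighted sum of objectives. A weighted sum, however, only finds outcomes on the boundary of the convex hull of the attainable ones, and a good compromise may lie deep inside that hull.

This raises the following question: **for which ways of combining institutional objectives can a good stable matching be found efficiently, and how much must be lost for the others?**

We answer it for every continuous way of combining a fixed number of bounded objectives, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. The answer is geometric. An efficient algorithm can trace paths of attainable outcomes whose convex hulls nearly cover all attainable outcomes. No efficient algorithm can tell whether the attainable outcomes stay close to a given path or fill its whole hull.

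### 1.1 Our contributions

First, we give an algorithm that does not depend on how the objectives are combined (Theorem 3). For a fixed number of bounded objectives and a fixed accuracy, it lists polynomially many stable matchings. Every stable outcome is close to the hull of a path that moves in small steps through listed outcomes.

Second, we prove a matching lower bound for every fixed polygonal path (Theorem 4). It holds even when all capacities are one. Like all lower bounds below, it assumes $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.

Third, we combine the two results to obtain the exact additive threshold $\theta(F)$ of every continuous aggregator $F$, and we characterize when it is zero (Theorem 5). No monotonicity or convexity of $F$ is required.

Finally, we derive bounds for the concrete objectives of [7]. Table 1 summarizes them.

| Quantity to minimize | Polynomial time | Impossible unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ |
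|---|---|---|
| Total or maximum institutional cost [7] | exact | – |
| Continuous $F$ of $k$ bounded averages | additive $\theta(F)+\varepsilon$ | additive $\theta(F)-\varepsilon$ |
| $\ell_p$ norm of $k$ category violations | ratio $k^{1-1/p}$ | ratio $k^{1-1/p}-\varepsilon$ |
| Larger of diversity violation and number of separated families | ratio $2$ | ratio $2-\varepsilon$ |
| Spread of two category violations | additive $\varepsilon qm$ | – |
| Spread of three category violations | – | additive $(1/4-\varepsilon)qm$ |
| The symmetric norm of Corollary 4 | – | every constant ratio |

*Table 1. There are $m$ institutions, and $q$ is the largest capacity. The number $k$ and the accuracy $\varepsilon>0$ are fixed.*

### 1.2 Paper Structure

Section 2 discusses earlier work, and Section 3 gives the model and the results we cite. Section 4 presents the algorithm. Section 5 proves the general lower bound. Section 6 derives the thresholds and the applications.

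## 2 Related Work

Linear objectives over stable matchings are minimized by a cut computation on the rotation poset [13, 2, 9]. Faenza, Foussoul and He [10] characterize the objectives that have such a cut representation. Csáji and Sun [7] show that every sum of institutional set functions is linear on stable matchings. Sheng and Yokoi [20] minimize the gap between the largest and smallest utility of individual agents.

Two classical problems combine a pair of totals, namely the rank sums of the two sides. Minimizing their absolute difference is NP-hard [15]. So is minimizing their maximum, for which Feder gave a 2-approximation [11]. Iwama, Miyazaki and Yanagisawa [14] find nearly sex-equal matchings by enumerating the rotations of large effect and adding the others one at a time. Our algorithm uses their idea. For arbitrary institutional objectives there can be too many large rotations to enumerate their subsets, so we bound their antichains instead.

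In multiobjective optimization, Papadimitriou and Yannakakis [18] ruled out a fully polynomial approximation scheme for the Pareto curve of $s$–$t$ cuts. It is standard that weighted sums approximate the convex hull [8] and give ratio $k$ for $k$ objectives [3]. The two ratios in the middle column of Table 1 are instances of this, and our contribution there is their optimality. Minimum-norm optimization was initiated by Chakrabarty and Swamy [5]. Chen, Li, Rabani and Zhang [6] give integrality gaps for its $s$–$t$ cut version.

Our lower bound passes through a gap problem on layered graphs. Its two-layer case is hard under a variant of the Unique Games Conjecture [1] and under the Small Set Expansion Hypothesis [17]. Bazzi and Norouzi-Fard [4] proposed essentially the many-layer case as a hypothesis. A recent preprint on scheduling [21] constructs layered graphs from hardness of Uniform Sparsest Cut, and it also orders words by a score, as our Lemma 4 does. We treat the layered gap as a tool and claim no priority for it. We derive the form we need from a theorem of Khot and Saket [16]. Our market construction is a variant of the realization of posets by rotations due to Irving and Leather [12].

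## 3 Preliminaries

### 3.1 The Basic Matching Model and Stability

A market has students $S$, institutions $I$ with capacities $q_i$, and a set $E$ of acceptable pairs. Every agent ranks its acceptable partners strictly. A matching $M\subseteq E$ gives each student at most one institution and each institution $i$ a set $M(i)$ of at most $q_i$ students.

A pair $(s,i)\in E\setminus M$ *blocks* $M$ if $s$ is unmatched or prefers $i$ to her institution, and $i$ has a free seat or prefers $s$ to a member of $M(i)$. A matching with no blocking pair is *stable*. By the Rural Hospitals Theorem [19], all stable matchings match the same students and fill the same number of seats at each institution.

### 3.2 Several Institutional Objectives

Fix $k$ and a rational polytope $D\subseteq[0,1]^k$. Each institution $i$ has a polynomial-time computable function $g_i$ that maps sets of at most $q_i$ acceptable students to rational points of $D$. The *profile* of $M$ is
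$$y(M)=\frac1{|I|}\sum_{i\in I}g_i(M(i))\in D .$$
Distances between profiles are measured in the maximum norm.

An *aggregator* is a fixed continuous function $F:D\to\mathbb R$. We only evaluate $F$ to fixed accuracy, which a finite table allows. An algorithm has *additive error* $e$ if it always returns a stable matching $M$ such that $F(y(M))$ exceeds the minimum over stable matchings by at most $e$.

A *path* with vertices $y_0,\dots,y_r$ is the union of the segments $[y_{j-1},y_j]$. Vertices may repeat.

**Definition 1 (Hull Gap).** The *hull gap* of an aggregator $F$ is
$$\theta(F)=\sup\Big\{\min_{y\in P}F(y)-F(z)\;:\;P\subseteq D\text{ a path},\ z\in\operatorname{conv}P\Big\}\ \ge 0 .$$

Three examples will recur.

**Diversity by category.** Institution $i$ has bounds $0\le\ell_i^c\le u_i^c\le q_i$ for each category $c\in\{1,\dots,k\}$. Let $\eta_i^c(M)$ count the students of category $c$ in $M(i)$. The total violation of category $c$ is
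$$V_c(M)=\sum_{i\in I}\big((\ell_i^c-\eta_i^c(M))^++(\eta_i^c(M)-u_i^c)^+\big).$$
With $q=\max_iq_i$, the vector $V(M)/(q|I|)$ is a profile in $[0,1]^k$. The utilitarian diversity objective of [7] is $\sum_cV_c(M)$.

**Matching siblings together.** A family is *separated* unless all its members attend one institution. Up to an additive constant, the number of separated families is a sum of institutional objectives [7].

**Distribution of a single cost.** Suppose that costs take $k$ fixed values. Encode the $c$th value by the unit vector $e_c$, and let $D$ be the simplex. The profile is then the distribution of the cost among institutions.

### 3.3 Structural and Hardness Results

**Theorem 1** ([2, 9]; see [20, Theorems 8 and 10, Lemmas 12 and 13]). *One can compute in polynomial time a poset of at most $|E|$ rotations with the following properties.*

1. *There is an efficiently computable bijection $X\mapsto M_X$ from the downward closed sets of rotations to the stable matchings.*
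2. *The rotations that involve an institution $i$ form a chain, and $M_X(i)$ depends only on which of them lie in $X$.*

We write $\mu$ for the uniform probability measure on a finite set, and $N(A)$ for the neighborhood of a vertex set $A$.

**Definition 2 (Expansion Problem).** Fix rationals $0<\alpha<a<1$ and $0<b<\beta<1$. The problem $\mathrm{Exp}(a,b,\alpha,\beta)$ asks to distinguish two cases for a bipartite graph with sides $L$ and $R$.

- YES: some $A\subseteq L$ has $\mu(A)\ge a$ and $\mu(N(A))\le b$.
- NO: every $X\subseteq L$ with $\mu(X)\ge\alpha$ has $\mu(N(X))\ge\beta$.

**Theorem 2** (Khot and Saket [16], special case). *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no algorithm solves $\mathrm{Exp}(a,\frac13,\frac a2,\frac23)$ in polynomial time for every constant $a$.*

We call a promise problem *hard* if every expansion problem reduces to it in polynomial time. The exponent may depend on the four constants. By Theorem 2, a hard problem has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

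## 4 An Algorithm for Several Objectives

Fix a rational $\varepsilon\in(0,1)$. Call a rotation *heavy* if it involves more than $\varepsilon|I|$ institutions, and *light* otherwise. Let $W=(\varepsilon/k)\mathbb Z^k\cap[-1,1]^k$.

### 4.1 The Algorithm

**Step 1: Linearize.** Compute vectors $c_\rho$ such that $y(M_X)=y(M_\emptyset)+\sum_{\rho\in X}c_\rho$ for all closed sets $X$. To do so, follow the chain of each institution $i$ and charge each change of $g_i/|I|$ to the rotation that causes it. This is the linearization of [7], expressed in rotations.

**Step 2: Fix the heavy rotations.** For every antichain $Q$ of heavy rotations, including the empty one, let $X_Q$ be its downward closure. The *class* of $Q$ consists of the closed sets that have the same heavy rotations as $X_Q$.

**Step 3: Walk to the extreme points.** For every $Q$ and every $w\in W$, find a set $X_{Q,w}$ in the class of $Q$ that minimizes $\langle w,y(M_X)\rangle$. Starting from $X_Q$, add the rotations of $X_{Q,w}\setminus X_Q$ one at a time, in an order consistent with the poset. List every stable matching encountered.

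**Theorem 3.** *For fixed $k$ and $\varepsilon$, the algorithm runs in polynomial time. For every stable matching $M$ there is a path $P$ such that:*

1. *the vertices of $P$ are profiles of listed matchings;*
2. *consecutive vertices are at distance at most $\varepsilon$;*
3. *$y(M)$ is within $\varepsilon$ of $\operatorname{conv}P$.*

### 4.2 Proof of Theorem 3

By Theorem 1, incomparable rotations involve disjoint sets of institutions. An antichain of heavy rotations therefore has fewer than $1/\varepsilon$ elements, so Step 2 considers at most $(|E|+1)^{1/\varepsilon}$ antichains. The set $W$ has constant size. Each minimization in Step 3 asks for a closed set of minimum weight with some elements forced and some forbidden, which is one minimum cut computation [13]. This proves the time bound.

Let $M=M_X$, and let $Q$ consist of the maximal heavy rotations of $X$. Then $X$ is in the class of $Q$. Every set in this class consists of $X_Q$ and some light rotations, and adding a light rotation moves the profile by at most $\varepsilon$. Let $P$ follow the walk from $X_Q$ to $X_{Q,w}$ and back, for each $w\in W$ in turn. Properties 1 and 2 hold.

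Suppose that property 3 fails. By separation, some $w$ with $\|w\|_1=1$ satisfies $\langle w,z-y(M)\rangle>\varepsilon$ for all $z\in\operatorname{conv}P$. Choose $w'\in W$ with $\|w-w'\|_1\le\varepsilon$. Since $\|z-y(M)\|_\infty\le1$, we get $\langle w',z-y(M)\rangle>0$ for all these $z$. Taking for $z$ the profile given by $X_{Q,w'}$ contradicts the minimality of that set. ∎

## 5 The General Lower Bound

Theorem 3 locates each stable profile only up to the hull of a path. Our main lower bound says that this uncertainty cannot be removed, whatever the path.

**Theorem 4.** *Fix a path $P\subseteq D$ with rational vertices and $\varepsilon>0$. It is hard to distinguish the following cases, even when all capacities are one.*

- *YES: every point of $\operatorname{conv}P$ is within $\varepsilon$ of the profile of a stable matching.*
- *NO: the profile of every stable matching is within $\varepsilon$ of $P$.*

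*In particular, no polynomial-time algorithm distinguishes them unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

The market will consist of many blocks, each of which travels along $P$ as its students become worse off. In the YES case the blocks can be spread along the path in any proportions. In the NO case stability keeps almost all of them on one segment. Lemmas 1–4 turn an expansion problem into a layered graph. Lemmas 5 and 6 turn that graph into the market.

### 5.1 From Expansion to Layered Graphs

A bipartite graph is *$(\xi,\xi')$-joined* if there is an edge between any $X\subseteq L$ and $Y\subseteq R$ with $\mu(X)\ge\xi$ and $\mu(Y)\ge\xi'$. We say *$\xi$-joined* when $\xi=\xi'$. Replacing every vertex of one side by the same number of copies preserves this property and both cases of Definition 2.

**Lemma 1.** *For every $\gamma\in(0,1)$, each expansion problem reduces to distinguishing the following cases, for some constant $p\in(0,\gamma]$.*

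- *YES: some $A\subseteq L$ has $\mu(A)=p$ and $\mu(N(A))\le\gamma$.*
- *NO: the graph is $(\gamma p,\gamma)$-joined.*

*Proof.* After copying vertices, we may assume $\mu(A)=a$ in the YES case. Fix $\alpha'\in(\alpha,a)$ and put $C=1/(\alpha'-\alpha)>1$. For $Z\subseteq L^\ell$, let $N_j(Z)\subseteq R^j$ consist of the tuples that are adjacent, entry by entry, to a subsequence of some member of $Z$. We claim that in the NO case
$$\mu(Z)\ge(\alpha')^{\ell}C^j\quad\Longrightarrow\quad\mu(N_j(Z))\ge\beta^j. \tag{1}$$

This is trivial for $j=0$ and vacuous for $\ell=0<j$. Otherwise we use induction on $\ell$. Let $Z_u\subseteq L^{\ell-1}$ be the fiber over the first entry $u$, and put $m=(\alpha')^{\ell-1}C^j$.

If some fiber has measure at least $m$, we are done, because $N_j(Z)\supseteq N_j(Z_u)$. If not, let $X=\{u:\mu(Z_u)\ge m/C\}$. Then $\alpha'm\le\mu(Z)\le\mu(X)m+m/C$, so $\mu(X)\ge\alpha$ and $\mu(N(X))\ge\beta$. For each $w\in N(X)$, the fiber of $N_j(Z)$ over $w$ contains $N_{j-1}(Z_u)$ for some $u\in X$. By induction it has measure at least $\beta^{j-1}$. This proves (1).

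Since $b<\beta$, we can choose $j$ such that $h=\lceil\beta^{-j}\ln(2/\gamma)\rceil$ satisfies $hb^j\le\gamma$. Then choose $\ell\ge j$ such that $p=a^\ell$ satisfies $p\le\gamma$ and $(\alpha')^\ell C^j\le\gamma p$. The new graph has sides $L^\ell$ and $(R^j)^h$. A left vertex $z$ is adjacent to a right vertex if one of the latter's $h$ entries lies in $N_j(\{z\})$.

In the YES case, $A^\ell$ has measure $p$ and its neighborhood has measure at most $hb^j\le\gamma$. In the NO case, by (1), the non-neighbors of a set of measure at least $\gamma p$ have measure at most $(1-\beta^j)^h\le\gamma/2$. ∎

**Filling two words.** In the next two constructions, vertices are words. Each position has type $L$ or $R$ and holds a letter from that side. To find an edge between two sets $X$ and $Y$ of words, we fill two blank words $\sigma,\sigma'$ step by step.

The *value* of $\sigma$ is the probability that a uniformly random completion lies in $X$. The value of $\sigma'$ is defined in the same way with $Y$. Let $\Phi$ be the product of the two values. The current value of a word is the average of its new values over all letters for a given blank. Hence a blank can always be filled without lowering the value. We need two further facts.

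**Lemma 2.** *Let $\varphi,\psi:\Omega\to[0,1]$ be functions on a finite set, and let $\eta\in(0,1]$ and $\kappa,\tau\ge0$.*

1. *The set $\{u:\varphi(u)\ge\mathbb E\varphi-\eta\}$ has measure at least $\eta$.*
2. *Suppose that $\varphi\le\mathbb E\varphi+\kappa$ outside a set of measure at most $\eta$, and that $\psi\le\mathbb E\psi+\tau$ everywhere. Then some $u$ satisfies $\varphi(u)\psi(u)\ge\mathbb E\varphi\,\mathbb E\psi-\kappa\tau-\eta$.*

*Proof.* Part 1 is trivial if $\mathbb E\varphi\le\eta$. Otherwise, if the set has measure $m$, then $\mathbb E\varphi\le m+(\mathbb E\varphi-\eta)$.

For part 2, the product $(\mathbb E\varphi+\kappa-\varphi)(\max\psi-\psi)$ is at least $-1$ on the exceptional set and nonnegative elsewhere. Its expectation is thus at least $-\eta$. It equals $\kappa(\max\psi-\mathbb E\psi)+\operatorname{Cov}(\varphi,\psi)$. Hence $\operatorname{Cov}(\varphi,\psi)\ge-\kappa\tau-\eta$, and some $u$ attains at least the mean of $\varphi\psi$. ∎

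Both constructions use the same accounting. Initially $\Phi\ge2\pi$ for a constant $\pi>0$, and the steps that may decrease $\Phi$ lose at most $\pi$ in total. Both values therefore stay at least $\pi$. Since $\Phi\le1$, the gains of the other steps add up to less than $1$ at all times. When both words are complete, $\Phi>0$ means that $\sigma\in X$ and $\sigma'\in Y$.

**Lemma 3.** *For every $\xi\in(0,\frac12)$, it is hard to distinguish the following cases.*

- *YES: there are $A\subseteq L$ and $B\subseteq R$ with $N(A)\subseteq B$, both of measure within $\xi$ of $\frac12$.*
- *NO: the graph is $\xi$-joined.*

*Proof.* Set
$$\pi=\frac{\xi^2}2,\qquad\kappa=\frac{\pi^2\xi}8,\qquad T=\Big\lceil\frac2{\kappa\pi}\Big\rceil,\qquad\gamma=\min\Big\{\frac{\kappa\pi}2,\frac\xi{2T+4}\Big\},$$
and take the graph and the constant $p$ from Lemma 1. Let $t$ be the least integer with $(1-p)^t\le\frac12$. Then $tp\le\ln2+p\le1$. Put $\Delta=\lceil\xi t/4\rceil$ and $\tau=1/(\pi\Delta)$.

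The new sides are $L^t$ and $L^{t+\Delta}\times R^T$. We join $\sigma$ to $\sigma'$ if every letter of $\sigma$ occurs in $\sigma'$ or has a neighbor that occurs in $\sigma'$.

*YES case.* Let $A'$ consist of the left words with a letter in $A$. Let $B'$ consist of the right words with a letter in $A\cup N(A)$. Then $N(A')\subseteq B'$, and
$$\tfrac12\le\mu(A')\le\mu(B')\le\tfrac12+p+\Delta p+T\gamma\le\tfrac12+\tfrac\xi4+(T+2)\gamma\le\tfrac12+\xi .$$

*NO case.* Let $X$ and $Y$ have measure at least $\xi$, so that initially $\Phi\ge2\pi$. While $\sigma$ has a blank, select one, and select a blank of type $L$ in $\sigma'$. Apply the first rule that fits.

1. If some letter in the blank of $\sigma'$ raises its value by more than $\tau$, write that letter and leave $\sigma$ unchanged. The gain in $\Phi$ is at least $\tau\pi=1/\Delta$.
2. If the letters that raise the value of $\sigma$ by more than $\kappa$ have measure at least $\gamma p$, use a blank of type $R$ in $\sigma'$ instead. By Lemma 2(1), the letters there that lower the value of $\sigma'$ by at most $\gamma$ have measure at least $\gamma$. Write the two ends of an edge between these sets of letters. The gain is at least $\kappa\pi-\gamma\ge\kappa\pi/2\ge1/T$.
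3. Otherwise, write the same letter in both selected blanks. By Lemma 2(2), this can be done with loss at most $\kappa\tau+\gamma p$.

Rule 3 is used at most $t$ times, so the losses total at most $4\kappa/(\pi\xi)+\gamma\le\pi$. Hence rule 1 is used fewer than $\Delta$ times and rule 2 fewer than $T$ times. The required blanks of $\sigma'$ therefore always exist, and the process ends.

Complete $\sigma'$ without lowering its value. Every letter of $\sigma$ was written by rule 2 or rule 3, so $\sigma\in X$ is adjacent to $\sigma'\in Y$. ∎

A *layered graph* has layers $\Lambda_1,\dots,\Lambda_r$ of equal size and arcs from $\Lambda_{j+1}$ to $\Lambda_j$. A family of sets $A_j\subseteq\Lambda_j$ is *closed* if every arc from $A_{j+1}$ ends in $A_j$.

**Lemma 4.** *For all $r\ge2$ and $\delta\in(0,1)$, it is hard to distinguish the following cases for a layered graph.*

- *YES: for all $1\ge\phi_1\ge\dots\ge\phi_r\ge0$, some closed family satisfies $|\mu(A_j)-\phi_j|\le\delta$ for every $j$.*
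- *NO: any two consecutive layers are $\delta$-joined.*

*Proof.* Set $\pi=\delta^2/2$, $\kappa=\pi^2/(4r)$ and $K=\lceil1/(\kappa\pi)\rceil$. Choose an integer $\Delta$ such that $t=r\Delta$ satisfies $(rK+1)/\sqrt t\le\delta/2$. Put $\tau=2/(\pi\Delta)$ and $\xi=\pi/(4t)$. Take the graph of Lemma 3 for this $\xi$, and copy vertices so that $|L|=|R|$.

Let $\Lambda_j=L^{j\Delta}\times R^{(r-j)\Delta}$. Consider words $\sigma\in\Lambda_{j+1}$ and $\sigma'\in\Lambda_j$. A position of $\sigma$ and a position of $\sigma'$ form a *good pair* if their letters are equal, or if the first letter lies in $L$ and is adjacent to the second. Add the arc $\sigma\to\sigma'$ if some bijection between the positions has at most $K$ pairs that are not good.

*YES case.* The *score* of a word is the number of its positions with a letter in $A\cup B$. Along an arc the score drops by at most $K$. In each layer, the score of a random word is within total variation distance $t\xi$ of a binomial variable $Z\sim\mathrm{Bin}(t,\frac12)$. Every value of $Z$ has probability at most $1/\sqrt t$.

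Let $m_j$ be the least nonnegative integer with $\Pr[Z\ge m_j]\le\phi_j$. Then $m_1\le\dots\le m_r$. Let $A_j$ consist of the words of $\Lambda_j$ with score at least $m_j+jK$. This family is closed, and
$$|\mu(A_j)-\phi_j|\le(rK+1)/\sqrt t+t\xi\le\delta .$$

*NO case.* Let $X\subseteq\Lambda_{j+1}$ and $Y\subseteq\Lambda_j$ have measure at least $\delta$. Call the $R$-positions of $\sigma$ and the $L$-positions of $\sigma'$ *scarce*. In each case the other word has $\Delta$ more positions of that type.

While there is a scarce blank, select one and call its word the first word. Select a blank of the same type in the second word. Apply the first rule that fits.

1. If some letter in the scarce blank raises the value of the first word by more than $\kappa$, write it. Fill the other blank without lowering the second value. The gain is at least $\kappa\pi\ge1/K$.
2. If the letters that raise the value of the second word by more than $\tau$ have measure at least $\xi$, leave the scarce blank empty and use a blank of the opposite type in the first word. By Lemma 2(1) and $\xi$-joinedness, we can write adjacent letters that raise the second value by more than $\tau$ and lower the first by at most $\xi$. The gain is at least $\tau\pi-\xi\ge1/\Delta$.
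3. Otherwise, write the same letter in both selected blanks. By Lemma 2(2), with the roles of $\kappa$ and $\tau$ exchanged, this can be done with loss at most $\kappa\tau+\xi$.

Rule 2 always pairs an $L$-position of $\sigma$ with an $R$-position of $\sigma'$. After $l$ uses of it, $\sigma$ has $\Delta-l$ more $L$-blanks than $\sigma'$, and $\sigma'$ has $\Delta-l$ more $R$-blanks than $\sigma$. All required blanks therefore exist as long as $l<\Delta$.

When no scarce blank remains, pair the $\Delta-l$ remaining $L$-blanks of $\sigma$ with the remaining $R$-blanks of $\sigma'$. By Lemma 2(1) and $\xi$-joinedness, each pair in turn can be filled with adjacent letters at a loss of at most $2\xi$.

There are $t$ steps in all, so the losses total at most $t(\kappa\tau+2\xi)=\pi$. The gains thus total less than $1$. It follows that $l<\Delta$ throughout and that rule 1 is used fewer than $K$ times. Every other step creates a good pair, so $\sigma\to\sigma'$ is an arc from $X$ to $Y$. ∎

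### 5.2 From Layered Graphs to Markets

A *block system of height $r$* has blocks $1,\dots,n$ and a set of constraints $(v,v',j)$, where $v\ne v'$ are blocks and $1\le j<r$. A vector $x\in\{0,\dots,r\}^n$ of *states* is *feasible* if, for each constraint,
$$x_v\ge j+1\ \Longrightarrow\ x_{v'}\ge j .$$
Let $h_j(x)$ be the fraction of blocks in state $j$.

**Lemma 5.** *For all $r\ge2$ and $\delta\in(0,1)$, it is hard to distinguish the following cases for a block system of height $r$.*

- *YES: for every probability vector $\lambda$ on $\{0,\dots,r\}$, some feasible $x$ has $\|h(x)-\lambda\|_1\le\delta$.*
- *NO: every feasible $x$ has $h_{j-1}(x)+h_j(x)\ge1-\delta$ for some $j\in\{1,\dots,r\}$.*

*Proof.* Apply Lemma 4 with $\delta_0=\delta/(4r^2)$, and let $n_0$ be the layer size. Compute a maximal matching between each pair of consecutive layers. If one of them leaves at least $\delta_0n_0$ vertices of a layer unmatched, the input is not a NO instance. We then output a system with $\lceil(r+1)/\delta\rceil$ blocks and no constraints, which is a YES instance.

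Otherwise the matchings contain $n\ge(1-r\delta_0)n_0\ge n_0/2$ disjoint directed paths through all layers. These paths are the blocks. For each arc from the vertex of block $v$ in $\Lambda_{j+1}$ to the vertex of another block $v'$ in $\Lambda_j$, add the constraint $(v,v',j)$.

*YES case.* Take a closed family for $\phi_j=\lambda_j+\dots+\lambda_r$. Let $x_v$ count the vertices of block $v$ that lie in the family. Since a block is a directed path, $x_v\ge j$ holds exactly when its vertex in $\Lambda_j$ lies in $A_j$. Hence $x$ is feasible. The fraction of blocks with $x_v\ge j$ is within $r\delta_0$ of $\mu(A_j)$, and so within $2r\delta_0$ of $\phi_j$. This gives $\|h(x)-\lambda\|_1\le4r^2\delta_0=\delta$.

*NO case.* Let $x$ be feasible. Let $j\ge1$ be the largest index such that at least $\delta_0n_0$ blocks have $x_v\ge j$, and let $j=1$ if there is none. Fewer than $\delta_0n_0$ blocks have a state above $j$.

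If $j\ge2$, feasibility excludes any arc from $\Lambda_j$ to $\Lambda_{j-1}$ that starts in a block of state at least $j$ and ends in a block of state below $j-1$. As these layers are $\delta_0$-joined, fewer than $\delta_0n_0$ blocks have a state below $j-1$. In all, at most $2\delta_0n_0\le\delta n$ blocks have a state outside $\{j-1,j\}$. ∎

**The market.** Fix an integer $d\ge r+1$. Block $v$ receives students $s_{v,h}$ and unit-capacity institutions $i_{v,h}$, for $h\in\mathbb Z_d$. Each agent assigns a *level* to each of its edges.

- For $0\le j\le r$ there is an *internal edge* $(s_{v,h},i_{v,h+j})$, of level $j$ at both ends.
- For each constraint $(v,v',j)$ there is a *cross edge* $(s_{v,j},i_{v',j})$. Its level is $j+\frac12$ for the student and $j-\frac12$ for the institution.

Students prefer lower levels and institutions prefer higher levels. Ties among cross edges are broken arbitrarily. For a state vector $x$, let $M^x$ match every $s_{v,h}$ to $i_{v,h+x_v}$.

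**Lemma 6.** *The stable matchings are exactly the matchings $M^x$ with $x$ feasible.*

*Proof.* No internal edge blocks $M^x$. The cross edge of $(v,v',j)$ blocks it exactly when $x_v\ge j+1$ and $x_{v'}\le j-1$. So $M^x$ is stable if and only if $x$ is feasible. In particular $M^0$ is stable, and hence every stable matching is perfect.

Let $M$ be stable, and let $\operatorname{lev}(\cdot)$ denote the level that an agent assigns to its edge in $M$. An internal edge $(s,i)$ of level $j$ is the only edge of that level at either end, and it does not block $M$. Therefore
$$\operatorname{lev}(s)=j\Rightarrow\operatorname{lev}(i)=j,\qquad\operatorname{lev}(s)>j\Rightarrow\operatorname{lev}(i)>j. \tag{2}$$

Fix $z\in\{\frac12,1,\frac32,\dots,r\}$. The internal edges of level $\lfloor z\rfloor$ form a perfect matching. By (2), there are at least as many institutions as students with $\operatorname{lev}\ge z$. Summing over $z$ gives $\sum_s\operatorname{lev}(s)\le\sum_i\operatorname{lev}(i)$. The left side minus the right side is the number of cross edges in $M$, so $M$ has no cross edges.

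Now fix a block $v$ and $j\in\{1,\dots,r\}$. Let
$$H=\{h:\operatorname{lev}(s_{v,h})\ge j\},\qquad H'=\{h:\operatorname{lev}(i_{v,h})\ge j\}.$$
Since $M$ uses only internal edges, $|H|=|H'|$. Applying (2) at levels $j$ and $j-1$ gives $H+j\subseteq H'$ and $H+j-1\subseteq H'$. Thus $H+1=H$, so $H$ is empty or all of $\mathbb Z_d$. All students of the block therefore have the same level, and $M=M^x$ for some $x$. ∎

### 5.3 Proof of Theorem 4

Let $P$ have vertices $y_0,\dots,y_r$. We may assume $r\ge2$ and $\varepsilon<1$. Take the system of Lemma 5 with $\delta=\varepsilon$, and build its market with $d=r+1$. Let $g_i$ equal $y_j$ when $i$ receives its internal student of level $j$, and $y_0$ on all other sets. By Lemma 6, the stable profiles are the points
$$y(M^x)=\sum_{j=0}^rh_j(x)\,y_j,\qquad x\text{ feasible}.$$

In the YES case, each point $\sum_j\lambda_jy_j$ of $\operatorname{conv}P$ is within $\varepsilon$ of one of them. In the NO case, take the index $j$ given by Lemma 5 and move all weight outside $\{j-1,j\}$ to $j$. This changes the point by at most $\varepsilon$ and places it on the segment $[y_{j-1},y_j]$. ∎

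**Remark 1.** The reductions run in polynomial time and accept any constant gap in Definition 2. NP-hardness of a single expansion problem would therefore weaken our assumption to $\mathrm P\ne\mathrm{NP}$ throughout.

The same follows if Densest $(n/2)$-Subgraph is NP-hard to approximate within some constant factor in bounded-degree graphs without isolated vertices. Indeed, take $L$ to be the edges and $R$ the vertices. Constantly many expansion problems with $b=\frac12$ and $\beta-b=a-\alpha=\eta$ determine the optimal fraction of spanned edges up to $O(\eta)$, and that fraction is at least $\frac14-o(1)$. A recent preprint [22] reports hardness of this kind. Our theorems do not rely on it.

## 6 Approximation Thresholds

### 6.1 Arbitrary Aggregators

**Theorem 5.** *Fix $k$, a rational polytope $D\subseteq[0,1]^k$, a continuous $F:D\to\mathbb R$ and $\varepsilon>0$.*

1. *Additive error $\theta(F)+\varepsilon$ is achievable in polynomial time.*
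2. *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, additive error $\theta(F)-\varepsilon$ is not achievable in polynomial time, even when all capacities are one.*
3. *$\theta(F)=0$ if and only if, for every $\tau$, each connected component of $\{y\in D:F(y)>\tau\}$ is convex.*

*Proof.* Choose a rational $\eta\in(0,1)$ such that $F$ varies by at most $\varepsilon/4$ between points at distance at most $\eta$.

For part 1, run the algorithm of Section 4 with accuracy $\eta$. Return a listed matching whose value is within $\varepsilon/4$ of the least listed value. Let $M^*$ be optimal, let $P$ be its path from Theorem 3, and let $z\in\operatorname{conv}P$ be within $\eta$ of $y(M^*)$. Every point of $P$ is within $\eta$ of a listed profile. The returned value is therefore at most
$$\min_PF+\tfrac\varepsilon2\ \le\ F(z)+\theta(F)+\tfrac\varepsilon2\ \le\ F(y(M^*))+\theta(F)+\varepsilon .$$

For part 2, choose a path $P$ and $z\in\operatorname{conv}P$ such that $m=\min_PF$ satisfies $m-F(z)>\theta(F)-\varepsilon/4$. By continuity we may take the vertices of $P$ to be rational. Apply Theorem 4 with accuracy $\eta$. In the NO case every stable matching has value at least $m-\varepsilon/4$. In the YES case an algorithm with error $\theta(F)-\varepsilon$ returns a value of at most
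$$F(z)+\tfrac\varepsilon4+\theta(F)-\varepsilon<m-\tfrac\varepsilon2 .$$
Such an algorithm would distinguish the two cases.

For part 3, suppose first that all these components are convex. If $\tau<\min_PF$, then $P$ lies in one component of $\{F>\tau\}$, and so does $\operatorname{conv}P$. Hence $F\ge\min_PF$ on $\operatorname{conv}P$, and $\theta(F)=0$.

Conversely, let $\theta(F)=0$. The set $\{F>\tau\}$ is relatively open in the convex set $D$, so any two points of one component are joined by a path $P$ within it. The segment between them lies in $\operatorname{conv}P$, where $F\ge\min_PF>\tau$. The segment thus lies in the same component. ∎

Part 3 gives an additive approximation scheme for every aggregator when $k=1$, and for every quasi-concave aggregator. One example is the Gini mean difference of a cost with fixed values $a_1<\dots<a_k$. It equals $2\sum_{c<k}(a_{c+1}-a_c)Y_c(1-Y_c)$, where $Y_c=y_1+\dots+y_c$, and this is concave in the profile.

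### 6.2 Diversity across Categories

The instances of Theorem 4 can be expressed with diversity bounds alone when the vertices of the path are $0/1$ vectors.

**Lemma 7.** *Let $y_0,\dots,y_r\in\{0,1\}^k$ and $d\ge\max\{r+1,k\}$. The market of Lemma 6 can be given $k$ disjoint categories and upper bounds in $\{0,1\}$ such that $V(M^x)=n\sum_jh_j(x)y_j$.*

*Proof.* Category $c$ consists of the students $s_{v,c}$, one from each block. For $0\le j\le r$, give $i_{v,c+j}$ the upper bound $1-(y_j)_c$ for category $c$. All other upper bounds are $1$, and all lower bounds are $0$. A block in state $j$ then contributes exactly $(y_j)_c$ to $V_c$. ∎

Since the categories are disjoint, the next two lower bounds hold under both counting conventions of [7].

**Corollary 1.** *Fix $k$ and a norm $\nu$ on $\mathbb R^k$ that is monotone on nonnegative vectors and has $\nu(e_c)=1$ for all $c$. Let $\nu_0$ be its minimum over probability vectors. Then $\nu(V(M))$ can be minimized over stable matchings within ratio $1/\nu_0$ in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no smaller constant ratio is achievable. The ratio is $k^{1-1/p}$ for the $\ell_p$ norm and $k$ for the largest violation of a category.*

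*Proof.* Every $y\ge0$ satisfies $\nu_0\|y\|_1\le\nu(y)\le\|y\|_1$. Minimizing $\sum_cV_c$ by the algorithm of [7] therefore gives ratio $1/\nu_0$.

For the lower bound, apply Theorem 4 and Lemma 7 to the path $e_1,\mathbf 1,e_2,\mathbf 1,\dots,e_k$, where $\mathbf 1$ is the all-ones vector. Every point of this path dominates a unit vector, so it has norm at least $1$. The hull contains a point of norm $\nu_0$. The ratio between the NO and YES bounds tends to $1/\nu_0$ as $\varepsilon\to0$. ∎

Thus the utilitarian-optimal matching of [7] already attains the best worst-case ratio for all these norms at once.

A planner may instead want the categories to be treated equally. Define the *spread* of $M$ as $\max_cV_c(M)-\min_cV_c(M)$.

**Corollary 2.** *Fix $\varepsilon>0$. With two categories, the spread can be minimized over stable matchings within additive error $\varepsilon q|I|$ in polynomial time. With three disjoint categories and unit capacities, it is hard to distinguish the following cases, where $n=|I|/4$ and no stable matching has any $V_c$ above $n$.*

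- *YES: some stable matching has spread at most $\varepsilon n$.*
- *NO: every stable matching has spread at least $(1-\varepsilon)n$.*

*Proof.* For the absolute difference of two coordinates on the unit square, the components of $\{F>\tau\}$ are convex. Theorem 5 gives the first statement.

For the second, use the path $(1,0,0),(1,1,0),(0,1,0),(0,1,1)$. On each of its segments one coordinate is $1$ and another is $0$. Its hull contains $(\frac12,\frac12,\frac12)$. Apply Theorem 4 with accuracy $\varepsilon/2$ and Lemma 7 with $d=4$. ∎

### 6.3 Diversity versus Siblings

**Corollary 3.** *Fix $\varepsilon\in(0,\frac12)$. Consider markets with capacities at most two, one category and $n$ pairs of siblings. Suppose that some stable matching has no diversity violation and some stable matching separates no family. It is still hard to distinguish the following cases.*

- *YES: in some stable matching, the total violation and the number of separated families are both at most $(\frac12+\varepsilon)n$.*
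- *NO: in every stable matching, one of them is at least $(1-\varepsilon)n$.*

*Proof.* Use Lemmas 5 and 6 with $r=2$, $d=3$ and $\delta=\varepsilon$. Give each $s_{v,0}$ a new sibling who accepts only $i_{v,0}$ and has top priority there. Raise the capacity of $i_{v,0}$ to two. Every stable matching places the new sibling at $i_{v,0}$, and the stable matchings are otherwise unchanged.

The category consists of the members of these families. Each $i_{v,2}$ has lower bound $1$, and all other bounds are vacuous. Then $M^x$ separates $n(1-h_0(x))$ families and has total violation $n(1-h_2(x))$.

The constant state vectors $0$ and $2$ are feasible, so each quantity can be made zero. In the YES case take $\lambda=(\frac12,0,\frac12)$. In the NO case every feasible $x$ has $h_0(x)\le\varepsilon$ or $h_2(x)\le\varepsilon$. ∎

Minimizing the sum of the two quantities by [7] approximates their maximum within ratio $2$. By Corollary 3, no smaller constant is achievable unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

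### 6.4 Between the Utilitarian and Egalitarian Objectives

We return to a single nonnegative cost $g_i$ for each institution. For $\alpha\in[0,1]$, let
$$G_\alpha(M)=\max_{\emptyset\ne J\subseteq I}\ |J|^{-\alpha}\sum_{i\in J}g_i(M(i)).$$
This is a symmetric norm of the cost vector. The endpoints $G_0$ and $G_1$ are the utilitarian and egalitarian objectives, and [7] minimizes both exactly.

**Corollary 4.** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no polynomial-time algorithm minimizes $G_{1/2}$ over stable matchings within a constant factor, even when all capacities are one.*

*Proof.* Use Lemmas 5 and 6 with any $r\ge2$, $\delta=1/(r+1)$ and $d=4^r$. When $i_{v,h}$ receives its student of level $j$, let its cost be $2^{-j}$ if $0\le h<4^j$, and $0$ otherwise. A block in state $j$ thus has $4^j$ institutions of cost $2^{-j}$.

In the NO case, every stable matching has at least $n/3$ blocks in one state. Taking for $J$ their institutions of positive cost gives $G_{1/2}\ge\sqrt{n/3}$.

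In the YES case, take $\lambda$ uniform. Each state then has at most $n'=2n/(r+1)$ blocks. For all $J$ and $z>0$,
$$\sum_{i\in J}g_i(M(i))\le|J|z+\sum_{j:\,2^{-j}>z}n'2^j\le|J|z+\frac{2n'}z .$$
Choosing $z=\sqrt{2n'/|J|}$ gives $G_{1/2}\le4\sqrt{n/(r+1)}$. The two cases differ by a factor of at least $\sqrt{(r+1)/48}$, and $r$ is arbitrary. ∎

## 7 Conclusions

For a fixed number of bounded institutional objectives, and assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the hull gap is the exact additive threshold of every continuous aggregator. It is approached by combining the linearization of Csáji and Sun with an enumeration of heavy rotations and walks through the lattice. For the norms of Corollary 1, their algorithm is already optimal as it stands.

Our lower bounds are worst-case statements, and they use markets with many institutions. We have not determined the thresholds when the number of objectives grows with the market, nor the best non-constant ratio for $G_{1/2}$.
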